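# The Noise Law Sets the Regret of Optimistic Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for optimistic model-based reinforcement learning describe the transition noise only by its scale. The guarantee for H-UCRL (Curi et al., 2020) is never below $\sqrt T$ after $T$ episodes, and it raises the confidence parameter to the power of the horizon $N$. We remove this power for every calibrated model. We then construct a calibrated model that uses the shape of the noise law. For squared exponential kernels, the regret falls to $\mathrm{poly}(N,\log T)$ under uniform or discrete noise, with no excitation condition. For Matérn kernels, it is $\tilde O(T^{1-1/\chi})$, where $\chi$ is an explicit function of the smoothness, the dimensions and two exponents of the noise. Lower bounds match these rates in $T$ up to logarithms; in one regime they need at least as many action dimensions as state dimensions. The optimal rate is not monotone in the sharpness of the noise: uniform noise is easier than Gaussian noise, but a noiseless system can be harder than both.

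## 1 Introduction

A model-based agent fits error bars to its past transitions and plans with them. H-UCRL (Curi et al., 2020) makes this plan optimistic by adding a hallucinated control that moves the predicted state inside the error bars $\beta_t\sigma_t$. Its main theorem bounds the regret by

$$O\big(L_\sigma^N\beta_{T-1}^N\sqrt{TN^3I_T}\big),\tag{1}$$

where $L_\sigma$ is the Lipschitz constant of $\sigma_t$ and $I_T$ is the largest possible sum of predictive variances. For the squared exponential (SE) kernel, (1) is $\sqrt T$ times a power of $\log T$ that grows with $N$. For Matérn kernels and long horizons, it is superlinear.

The planner of H-UCRL averages over the noise, so it knows the noise law. Its Gaussian process (GP) model uses only a sub-Gaussian constant. We show that this loses polynomial factors in $T$, and we determine how large they are.

**Contributions.**

- For any calibrated model, a regularized planner replaces (1) by $O(\Lambda\beta_{T-1}\sqrt{NTI_T}+N^2\log(1/\delta))$, where $\Lambda$ is a Lipschitz constant of the optimal value function. The model need not be continuous and may be miscalibrated on states that are hard to reach (Theorem 1).
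- We build error bars that shrink at the rate allowed by the noise law, for arbitrary adaptively chosen inputs (Theorem 2).
- Our main result is the ensuing regret for SE and Matérn dynamics (Theorem 3), with lower bounds (Theorem 4).

**Related Work.** Let $\gamma_T$ be the maximum information gain. At a fixed horizon, the known worst-case bounds for kernel dynamics have order $\gamma_T\sqrt T$. They assume a Lipschitz value function (Chowdhury and Gopalan, 2019, following Osband and Van Roy, 2014) or Gaussian noise (Kakade et al., 2020). Sukhija et al. (2025) avoid the factor $\beta^N$ with reward bonuses. Flynn et al. (2026) obtain Bayesian regret of order $\sqrt{\gamma_TT}$ under Gaussian noise. All of these bounds are at least $\sqrt T$.

The closest work is by Hu and Simchi-Levi (2026). They find the minimax regret when rewards and transition *densities* lie in a Sobolev space. Our exponent for Gaussian noise equals theirs, and we do not claim it as new. They also use local polynomials, average the approximation errors over states, and treat the first action separately. Their assumption excludes additive noise with jumps, poles or atoms. The dependence on the noise and our third regime have no counterpart there.

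Irregular noise is known to speed up estimation (Ibragimov and Has'minskii, 1981; Hall and Van Keilegom, 2009; Jirak et al., 2014) and system identification under excitation (Li et al., 2024; Musavi et al., 2024). Kleinberg et al. (2008) exploit known noise shapes in Lipschitz bandits, where an arm can be resampled at will. In a dynamical system the inputs cannot be chosen freely, and the noise also limits how precisely a policy can place the state.

Several of our tools are borrowed. Tournaments of robust tests go back to Le Cam (1973) and Birgé (1983), and our Hellinger test is in the style of Baraud (2011). The counting argument adapts Russo and Van Roy (2013), and the combination of scales follows the idea of Lepski (1990). Domingues et al. (2021) regularize optimistic values to be Lipschitz, and Curi et al. (2021) use adversarial hallucinated controls. Hidden-bump lower bounds appear in Rigollet and Zeevi (2010) and Scarlett et al. (2017).

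## 2 Problem Statement and Background

States lie in $\mathbb R^p$ and actions in a compact set $\mathcal A\subset\mathbb R^q$. Write $z=(s,a)$ and $d=p+q$. Each episode starts at a known state $s_0$ and follows

$$s_{n+1}=f(s_n,a_n)+\omega_n,\qquad n=0,\dots,N-1,$$

where the Borel function $f$ is unknown.

**Assumption 1 (Noise).** All coordinates of all noise vectors are independent with a known law $P$, and $\int e^{\lambda x}P(dx)\le e^{\lambda^2\sigma_\omega^2/2}$ for some $\sigma_\omega>0$ and all $\lambda$.

### 2.1 Model-based Reinforcement Learning

**Objective.** The reward $r$ is known, Borel and takes values in $[0,1]$. For a Lipschitz reward and states confined to a compact set, this range is only a normalization. In episode $t$, the learner plays a policy $\pi_t$ from a given class $\Pi$ of deterministic Borel feedback policies, which may depend on the step. It visits the pairs $z_{n,t}$. Let

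$$J(f,\pi)=\mathbb E\sum_{n=0}^Nr(s_n,a_n),\qquad R_T=\sum_{t=1}^T\big(J(f,\pi^*)-J(f,\pi_t)\big),$$

where $\pi^*$ maximizes $J(f,\cdot)$ over $\Pi$. Let $V_n^*$ be the value function of $\pi^*$ at step $n$, and let $W_n^*(x)=\mathbb EV_n^*(x+\omega)$.

**Assumption 2 (Continuity).** There is a known continuous, concave, nondecreasing function $\rho$ with $\rho(0)=0$ such that $|W_n^*(x)-W_n^*(y)|\le\rho(\|x-y\|)$ for $1\le n\le N$.

Since $0\le W_n^*\le N$, we may always replace $\rho$ by $\min\{\rho,N\}$. The assumption holds with $\rho(x)=\Lambda x$ in two standard cases.

- **Lipschitz systems.** Suppose that $f$, $r$ and the policies are Lipschitz, as in Curi et al. (2020). Backward induction gives
$$\Lambda=L_r\sqrt{1+L_\pi^2}\,\sum_{i<N}\Big(L_f\sqrt{1+L_\pi^2}\Big)^i.$$
A factor of this kind is hidden in (1).
- **Densities of bounded variation.** Suppose that $P$ has a density with total variation $v_P$. A shift by $u$ changes $P$ by at most $v_P|u|/2$ in total variation distance. Hence $x\mapsto\mathbb EU(x+\omega)$ is Lipschitz with $\Lambda=Nv_P\sqrt p/2$ for *every* Borel function $U$ with values in $[0,N]$.

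**Model learning.** After $t$ episodes, a statistical model returns Borel centres $\mu_t(z)\in\mathbb R^p$ and half-widths $w_t(z)\in[0,\infty)^p$. In H-UCRL, $w_t=\beta_t\sigma_t$.

**Assumption 3 (Calibration with slack).** There is a deterministic Borel function $b\ge0$, unknown to the learner, with the following property. With probability at least $1-\delta$, for all $t$ and $z=(s,a)$, the point $f(z)$ is within distance $b(s)$ of the box $\mu_t(z)\pm w_t(z)$.

Ordinary calibration is the case $b=0$.

### 2.2 Two Exponents of the Noise

Let $P_u$ be the shift of $P$ by $u$. The squared Hellinger distance between them is $h(u)=1-\int\sqrt{dP\,dP_u}$. We write $|F|$ for Lebesgue measure and $c,C$ for positive constants.

**Definition 1.** The law $P$ has *index* $\alpha\in(0,2]$ if it has a density and $h(u)\asymp\min\{|u|,1\}^\alpha$. It has index $0$ if it has an atom.

**Definition 2.** The law $P$ has *spread* $\tau\in[0,1]$ if $P(F)\le C|F|^\tau$ for all Borel sets $F$ (with $0^0=1$), and for every $0<\ell\le1$ some interval of length $\ell$ has mass at least $c\ell^\tau$.

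A small index makes shifts easy to detect. A small spread lets a policy concentrate the state. A bounded density has spread $1$, and a law with an atom has spread $0$. Gaussian noise has index $2$. Uniform and truncated Gaussian noise have index $1$.

For $0<\alpha<2$, the density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$ has index $\alpha$ and spread $\min\{\alpha,1\}$. Indeed, the points within $2|u|$ of an endpoint contribute order $|u|^\alpha$ to $h(u)$. The other points contribute $O(u^2\int_{|u|}^1x^{\alpha-3}dx)=O(|u|^\alpha)$.

## 3 Optimistic Exploration with a Noise-Aware Model

### 3.1 Planning

Given a model $(\mu,w)$ and a policy $\pi$, write $z=(s,\pi_n(s))$ at step $n$. Set $U_N^\pi(s)=r(z)$ and define backwards

$$\tilde W_n^\pi(x)=\inf_{y\in\mathbb R^p}\big\{\mathbb EU_n^\pi(y+\omega)+\rho(\|x-y\|)\big\},\tag{2}$$

$$U_n^\pi(s)=r(z)+\max_{\eta\in[-1,1]^p}\tilde W_{n+1}^\pi\big(\mu(z)+\mathrm{diag}(w(z))\,\eta\big).\tag{3}$$

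In episode $t$ we play $\pi_t\in\arg\max_{\pi\in\Pi}U_0^\pi(s_0)$, computed with $(\mu_{t-1},w_{t-1})$. As in the analysis of H-UCRL, we assume an oracle that returns a measurable maximizer.

Equation (3) contains the hallucinated control of H-UCRL. Equation (2) lets an opponent move the state at a price $\rho$. This stops the hallucinated control from making the value function steeper at every step. In the bounded-variation case of Section 2.1, the infimum is attained at $y=x$. The planner is then exactly H-UCRL, with a step-dependent $\eta$.

### 3.2 The Tournament Model

The model is built from tests that tolerate small errors in the location.

**Lemma 1 (Tests).** Let $\alpha$ be the index of $P$, or let $\alpha=2$ for an arbitrary law satisfying Assumption 1. There are constants $\kappa\ge4$ and $c_P>0$, and for each $\Delta>0$ a Borel function $\phi_\Delta>0$, such that for $\omega\sim P$, $|u|\ge\kappa\Delta$ and $|e|\le\Delta$,

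$$\mathbb E\,\phi_\Delta(\omega+e,u)\le \exp(-c_P\Delta^\alpha),\qquad\mathbb E\big[1/\phi_\Delta(\omega+u+e,u)\big]\le \exp(-c_P\Delta^\alpha).$$

We model each coordinate $f_i$ separately and assume $|f_i|\le B$.

**Levels and candidates.** Fix $L\ge1$. Let $\Delta_j=B2^{-j}$ for $0\le j\le L$, and let $\varepsilon=\Delta_L$. Each level $j\ge1$ partitions a set $\mathcal Z$ of inputs into $M_j$ Borel cells. Each cell $Q$ has Borel features $\varphi_Q:Q\to\mathbb R^D$ of norm at most one.

Let $\Theta$ be an $\varepsilon/2$-net inside the ball of radius $B_\theta$ in $\mathbb R^D$, with $|\Theta|\le(1+4B_\theta/\varepsilon)^D$. The *candidates* of $Q$ are the functions $\langle\theta,\varphi_Q\rangle$ for $\theta\in\Theta$, in a fixed order.

A level-$j$ cell is *good* if $\sup_Q|f_i-\langle\theta,\varphi_Q\rangle|\le\Delta_j/2$ for some $\|\theta\|\le B_\theta$. Otherwise it is *bad*. The learner does not know which cells are good.

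Let $K$ be the least positive integer with $2^K\ge(1+KB_\theta^2/\varepsilon^2)^D$, so that $K=O(D\log(2+DB_\theta/\varepsilon))$. Set

$$\beta=1+\kappa\sqrt K,\qquad m_j=\Big\lceil c_P^{-1}\Delta_j^{-\alpha}\log\frac{pLM_j|\Theta|}{\delta}\Big\rceil.$$

**Duels.** Consider candidates $g$ and $g'$ of a level-$j$ cell, with $g$ earlier in the order. An observed input $z$ in that cell *separates* them if $|g'(z)-g(z)|\ge\kappa\Delta_j$. Once $m_j$ inputs separate them, compute

$$\Phi=\prod\phi_{\Delta_j}\big(y-g(z),\,g'(z)-g(z)\big)$$

over the first $m_j$ such inputs, where $y$ is coordinate $i$ of the next state. If $\Phi\ge1$, then $g$ loses. Otherwise $g'$ loses. Every pair is compared in this way. A *survivor* is a candidate that has lost no duel on the data from completed episodes.

**Prediction.** Level $j$ is *undecided* at $z$ if two survivors of its cell containing $z$ differ there by more than $(\beta-1)\Delta_j$. Start from $\hat y_0=0$ and visit $j=1,\dots,L$, stopping before the first undecided level.

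At each level visited, let $\hat y_j$ be the value of the first survivor at $z$, clipped to $\hat y_{j-1}\pm\beta\Delta_{j-1}$. If there is no survivor, set $\hat y_j=\hat y_{j-1}$. With $j(z)$ the last level reached, output

$$\mu_{t,i}(z)=\hat y_{j(z)},\qquad w_{t,i}(z)=\beta\Delta_{j(z)}.$$

Outside $\mathcal Z$, set $j(z)=0$.

### 3.3 Theoretical Analysis

**General regret bound.** Define the average slack

$$\bar b=\max\Big\{\rho(b(s_0)),\ \sup_x\mathbb E\rho(b(x+\omega))\Big\}.$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $\bar\rho>0$ be a constant upper bound on $\rho(2\|w_t(z)\|)$. With probability at least $1-2\delta$, the planner (2)–(3) satisfies, for all $T$,

$$R_T\le2\sum_{t=1}^T\sum_{n=0}^{N-1}\rho\big(2\|w_{t-1}(z_{n,t})\|\big)+2NT\bar b+2N\bar\rho\log\frac1\delta.$$

To compare with (1), take $b=0$, $\rho(x)=\min\{\Lambda x,N\}$ and $w_t=\beta_t\sigma_t$ with $\beta_t$ nondecreasing. By definition, $\sum_{t,n}\|\sigma_{t-1}(z_{n,t})\|^2\le I_T$. The Cauchy–Schwarz inequality gives

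$$R_T\le4\Lambda\beta_{T-1}\sqrt{NTI_T}+2N^2\log(1/\delta).$$

This is the form of bound that Chowdhury and Gopalan (2019) obtain by optimizing over a constrained set of models. Theorem 1 itself keeps the first powers of the widths, which allows rates below $\sqrt T$.

**Model complexity.** The next result controls those widths.

**Theorem 2.** Under Assumption 1, the tournament model has the following properties.

(a) With probability at least $1-\delta$, for all $t$, $z$ and $i$,

$$|f_i(z)-\mu_{t,i}(z)|\le w_{t,i}(z)+6\beta\sum_{j=1}^L\Delta_j\mathbf 1\{z\text{ lies in a level-}j\text{ cell that is bad for }f_i\}.$$

(b) For every sequence of inputs in $\mathcal Z$, all observations and every $i$,

$$\sum_{t=1}^T\sum_{n=0}^{N-1}\rho\big(2w_{t-1,i}(z_{n,t})\big)\le4\beta\Big[NT\rho(\varepsilon)+K\sum_{j=1}^LM_j(m_j+N)\rho(\Delta_j)\Big].$$

**Kernel models.** Let $k$ be an SE or Matérn-$\nu$ kernel on $\mathbb R^d$ with $k(z,z)=1$. Assume that every $f_i$ has norm $\|f_i\|_k\le B$ in the reproducing kernel Hilbert space (RKHS). Constants may depend on $p,q,k,B,P,\mathcal A$ and $s_0$. The notation $\tilde O$ also hides a power of $\log(NT/\delta)$ whose exponent does not depend on $N$.

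Set $\bar\alpha=\max\{\alpha,1\}$ and $\chi=\max\{1,\chi_1,\chi_2,\chi_3\}$, where

$$\chi_1=\alpha+\frac q\nu,\qquad\chi_2=\alpha+\frac{d}{\nu+p/2},\qquad\chi_3=\frac{d+\alpha\nu+\tau p}{\nu+\tau p}.$$

**Theorem 3 (Main result).** Let Assumptions 1 and 2 hold with $\rho(x)=\Lambda x$, and let $P$ have index $\alpha$ and spread $\tau$. Given $T$, use the planner and the tournament model with the parameters in Appendix C. With probability at least $1-3\delta$:

(a) For the SE kernel,
$$R_T=\tilde O\big(\Lambda\,[(NT)^{1-1/\bar\alpha}+N]\big).$$
If $P$ has an atom, a second choice of parameters gives $R_T\le N^2\,\mathrm{polylog}((2+\Lambda)NT/\delta)$.

(b) For the Matérn kernel with any $\nu>0$,
$$R_T=\tilde O\big(\Lambda N\,T^{1-1/\chi}\big).$$

For an arbitrary law satisfying Assumption 1, both displayed bounds hold with $(\alpha,\tau)=(2,0)$.

Thus the regret is sublinear for every Matérn kernel, horizon and sub-Gaussian law. If $\Lambda$ is unknown, the choice $\rho(x)=x\log T$ is valid once $\log T\ge\Lambda$, and it gives the same exponents.

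**Lower bounds.**

**Theorem 4.** Let $P$ satisfy Assumption 1 and have index $\alpha$ and spread $\tau$. Let $s_0=0$ and $\mathcal A=[0,4]^q$. For every learner and all sufficiently large $T$, there are a reward, a policy class and dynamics with $\|f_i\|_k\le B$ that satisfy Assumption 2 with $\rho(x)=x$ and have the following regret.

(a) For the SE kernel, $\mathbb ER_T\ge c[(NT)^{1-1/\bar\alpha}+N]$.

(b) For the Matérn kernel with $\nu\ge1$ and $N\ge2$, $\mathbb ER_T\ge cT^{1-1/\chi}$, provided that $q\ge p$ or $\chi=\max\{1,\chi_1,\chi_2\}$.

If $\tau=1$ and $\alpha\ge1$, then $\chi_3\le\chi_2$, so (b) holds in all dimensions. Taking $\delta=1/(NT)$ in Theorem 3 gives matching upper bounds in expectation.

## 4 Examples

The table shows the minimax dependence on $T$, up to logarithms. The Matérn column uses $p=q=6$ and $\nu=5/2$.

| Noise | $(\alpha,\tau)$ | SE | Matérn |
|---|---|---|---|
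| Gaussian | $(2,1)$ | $\sqrt T$ | $T^{17/22}\approx T^{0.77}$ |
| Uniform or truncated Gaussian | $(1,1)$ | $1$ | $T^{12/17}\approx T^{0.71}$ |
| Arcsine | $(\frac12,\frac12)$ | $1$ | $T^{43/65}\approx T^{0.66}$ |
| Discrete, or no noise | $(0,0)$ | $1$ | $T^{19/24}\approx T^{0.79}$ |

For this Matérn kernel, $\gamma_T\sqrt T$ is superlinear and $\sqrt{\gamma_TT}\approx T^{0.85}$.

**Uniform noise.** Here $\Lambda=O(N)$. For SE dynamics, the original H-UCRL planner with the tournament model therefore has regret $\tilde O(N^2)$. Rewards and policies may be discontinuous.

**Discrete noise.** For Lipschitz systems, $\log(2+\Lambda)=O(N)$. For SE dynamics, the regret is then $\mathrm{poly}(N,\log T)$, even if the closed loop is expanding.

**The three regimes.** The exponent $\chi_1$ is the cost of finding a good first action, and $\chi_2$ is the cost of learning good actions across many states. Both decrease with $\alpha$. The exponent $\chi_3$ is the cost of searching for one small region of the joint state-action space. Such a region matters only if a policy can reach it often. Concentrated noise makes this possible, which explains the last row of the table.

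## 5 Conclusions

Regularizing the hallucinated value function removes the factor $L_\sigma^N\beta^{N-1}$ from the guarantee of H-UCRL. Fitting the error bars to the noise law then gives the minimax exponent in $T$, under the conditions of Theorem 4.

The results have limits. They need the exact noise law and a planning oracle. The tournament enumerates a net, so it is not a practical replacement for a GP. The lower bounds for $\chi_2$ and $\chi_3$ use discontinuous policies, and the one for $\chi_3$ relies on the learner playing within $\Pi$. We have not determined the Matérn rate for uniformly Lipschitz policy classes in these two regimes, or for $q<p$ when $\chi_3$ dominates.

# Appendix

Appendix A proves Theorem 1. Appendix B proves Lemma 1 and Theorem 2. Appendices C and D prove Theorems 3 and 4.

## A Proof of the General Regret Bound

The function $\rho$ is subadditive and satisfies $\rho(\lambda x)\le\lambda\rho(x)$ for $\lambda\ge1$. By (2),

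$$|\tilde W_n^\pi(x)-\tilde W_n^\pi(y)|\le\rho(\|x-y\|),\qquad\tilde W_n^\pi(x)\le\mathbb EU_n^\pi(x+\omega).\tag{4}$$

By induction, $U_n^\pi$ is Borel with values in $[0,N+1-n]$. For the next two lemmas, fix a model for which the conclusion of Assumption 3 holds.

**Lemma 2.** $U_0^{\pi^*}(s_0)\ge J(f,\pi^*)-N\bar b$.

*Proof.* We show by backward induction that $\tilde W_n^{\pi^*}\ge W_n^*-(N-n)\bar b$ for $n\ge1$. For $n=N$, this follows from $U_N^{\pi^*}=V_N^*$ and Assumption 2.

Suppose it holds for $n+1$. Some point of the box lies within $b(s)$ of $f(z)$, so (3) and (4) give

$$U_n^{\pi^*}(s)\ge r(z)+\tilde W_{n+1}^{\pi^*}(f(z))-\rho(b(s))\ge V_n^*(s)-(N-n-1)\bar b-\rho(b(s)).$$

Hence $\mathbb EU_n^{\pi^*}(y+\omega)\ge W_n^*(y)-(N-n)\bar b$ for every $y$. Assumption 2 gives $W_n^*(y)+\rho(\|x-y\|)\ge W_n^*(x)$, which completes the induction. The display at $n=0$ and $s=s_0$ is the claim. ∎

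**Lemma 3.** For every $\pi$, with the expectation taken under the true dynamics,

$$U_0^\pi(s_0)-J(f,\pi)\le\mathbb E\sum_{n<N}\rho(2\|w(z_n)\|)+N\bar b.$$

*Proof.* Every point of the box lies within $2\|w(z)\|+b(s)$ of $f(z)$. By (4),

$$U_n^\pi(s)\le r(z)+\mathbb EU_{n+1}^\pi(f(z)+\omega)+\rho(2\|w(z)\|)+\rho(b(s)).$$

Iterate this along the true trajectory and use $\mathbb E\rho(b(s_n))\le\bar b$. ∎

*Proof of Theorem 1.* Let $X_t=\sum_{n<N}\rho(2\|w_{t-1}(z_{n,t})\|)\in[0,N\bar\rho]$, and let $\mathbb E_t$ condition on the history before episode $t$. On the calibration event, Lemmas 2 and 3 and the choice of $\pi_t$ give

$$J(f,\pi^*)-J(f,\pi_t)\le\mathbb E_tX_t+2N\bar b.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{t\le T}(\tfrac12\mathbb E_tX_t-X_t)/(N\bar\rho)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ and for all $T$,

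$$\sum_{t\le T}\mathbb E_tX_t\le2\sum_{t\le T}X_t+2N\bar\rho\log(1/\delta).$$

A union bound finishes the proof. ∎

## B Properties of the Tournament Model

### B.1 Proof of Lemma 1

In each case we check the first inequality. The second follows by exchanging the two locations.

**Any sub-Gaussian law.** Let $\phi(x,u)=\exp(u(x-u/2)/(4\sigma_\omega^2))$. For $|e|\le|u|/4$,

$$\mathbb E\phi(\omega+e,u)\le\exp\Big(\frac{u^2}{\sigma_\omega^2}\Big[\frac1{32}+\frac1{16}-\frac18\Big]\Big)=\exp\Big(-\frac{u^2}{32\sigma_\omega^2}\Big).\tag{5}$$

This proves the claim for $\alpha=2$. For smaller $\alpha$, it proves the claim whenever $\Delta$ exceeds a fixed constant.

**Index $\alpha>0$.** Let $c_1\min\{|u|,1\}^\alpha\le h(u)\le c_2|u|^\alpha$, and choose $\kappa\ge4$ with $c_1\kappa^\alpha\ge100c_2$. By (5), we may assume $\Delta\le1/\kappa$. Then $h(u)\ge100c_2\Delta^\alpha\ge100h(e)$.

Let $\zeta_v$ be the square root of the density of $P_v$. Define

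$$\phi=\frac{\zeta_0+2\zeta_u}{2\zeta_0+\zeta_u},$$

with $\phi=1$ where the denominator vanishes. Then $\phi-1\le1$ and $2\zeta_0|\phi-1|\le|\zeta_u-\zeta_0|$. Moreover,

$$\zeta_0^2(\phi-1)=\frac{\zeta_0(\zeta_u-\zeta_0)}3-\frac{\zeta_0(\zeta_0-\zeta_u)^2}{3(2\zeta_0+\zeta_u)},$$

so $\int\zeta_0^2(\phi-1)\le-h(u)/3$. Expand $\zeta_e^2=\zeta_0^2+2\zeta_0(\zeta_e-\zeta_0)+(\zeta_e-\zeta_0)^2$ and use $\|\zeta_v-\zeta_0\|_2^2=2h(v)$. The Cauchy–Schwarz inequality gives

$$\int\zeta_e^2(\phi-1)\le-\frac{h(u)}3+2\sqrt{h(e)h(u)}+2h(e)\le-\frac{h(u)}{10}\le-10c_2\Delta^\alpha.$$

**An atom.** Let $P(\{x_0\})=a>0$, and choose $u_0>0$ with $\Pr(0<|\omega-x_0|\le2u_0)\le a/4$. For $|u|>u_0$, use (5).

For $4\Delta\le|u|\le u_0$, let $I=[x_0-\Delta,x_0+\Delta]$. Set $\phi=1/2$ on $I$, $\phi=2$ on $I+u$, and $\phi=1$ elsewhere. The variable $\omega+e$ falls in $I$ with probability at least $a$, and in $I+u$ with probability at most $a/4$. Thus $\mathbb E\phi\le1-a/4$. ∎

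### B.2 Proof of Theorem 2(a)

Each good level-$j$ cell has a fixed candidate $g^*$ within $\Delta_j$ of $f_i$. Consider a duel in which $g^*$ is the earlier candidate. At a separating input, $y-g^*(z)=\omega+e$ with $|e|\le\Delta_j$.

Whether an input enters the duel is determined before its noise is drawn. By Lemma 1, the partial product of $\Phi$, multiplied by $\exp(c_P\Delta_j^\alpha)$ for each factor, is a nonnegative supermartingale starting at one. So $g^*$ loses with probability at most $\exp(-c_P\Delta_j^\alpha m_j)$. If $g^*$ is the later candidate, the same argument applies to $1/\Phi$.

Take a union bound over opponents, cells, levels and coordinates. With probability at least $1-\delta$, every such $g^*$ survives forever. We work on this event.

For $z\notin\mathcal Z$, the claim follows from $|f_i|\le B$. Fix $z\in\mathcal Z$, and let $j_0$ be the first level whose cell at $z$ is bad, or $L+1$ if there is none. We claim that

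$$|f_i(z)-\hat y_j|\le\beta\Delta_j\qquad\text{for }j\le\min\{j(z),j_0-1\}.$$

This holds for $j=0$. For $j\ge1$, level $j$ is decided and $g^*$ survives, so every survivor is within $\beta\Delta_j$ of $f_i(z)$. By induction the clipping interval contains $f_i(z)$, so clipping cannot increase the error.

If $j(z)<j_0$, we are done. Otherwise the clipping gives

$$|f_i(z)-\hat y_{j(z)}|\le\beta\Delta_{j_0-1}+\sum_{j\ge j_0}\beta\Delta_{j-1}\le6\beta\Delta_{j_0}.\qquad∎$$

### B.3 Proof of Theorem 2(b)

Fix a level-$j$ cell. List in time order the steps whose input lies in this cell and at which level $j$ of the current model is undecided. Let $\varphi_l$ be the feature vector of the $l$-th such step. At that step, two survivors have a parameter difference $v_l$ with

$$\|v_l\|\le2B_\theta,\qquad|\langle v_l,\varphi_l\rangle|>\kappa\sqrt K\Delta_j.$$

Both survive, so their duel is incomplete. Hence at most $m_j-1$ inputs from earlier episodes separate them. At most $N-1$ earlier inputs belong to the current episode. We can therefore colour the list greedily with $m_j+N$ colours so that

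$$|\langle v_l,\varphi_{l'}\rangle|<\kappa\Delta_j\quad\text{whenever }l'<l\text{ have the same colour.}$$

Suppose that some colour occurs at least $K$ times, and renumber its first $K$ steps as $1,\dots,K$. Set $\lambda=\varepsilon^2/B_\theta^2$ and $\Sigma_l=\lambda I+\sum_{l'<l}\varphi_{l'}\varphi_{l'}^\top$. For $l\le K$,

$$v_l^\top\Sigma_lv_l\le4\varepsilon^2+(l-1)\kappa^2\Delta_j^2\le K\kappa^2\Delta_j^2<\langle v_l,\varphi_l\rangle^2.$$

By the Cauchy–Schwarz inequality, $\varphi_l^\top\Sigma_l^{-1}\varphi_l>1$, so $\det\Sigma_{l+1}>2\det\Sigma_l$. It follows that $2^K\lambda^D<\det\Sigma_{K+1}\le(\lambda+K)^D$. This contradicts the definition of $K$.

Thus level $j$ is undecided at no more than $KM_j(m_j+N)$ steps. A step whose first undecided level is $j$ contributes $\rho(4\beta\Delta_j)\le4\beta\rho(\Delta_j)$. A step with no undecided level contributes at most $2\beta\rho(\varepsilon)$. Summing proves the claim. ∎

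## C Regret Bounds for Kernel Models

Since $k(z,z)=1$, we have $|f_i|\le B$. Take $\mathcal Z=[-R,R]^p\times\mathcal A$ with

$$R=\|s_0\|_\infty+B+\sigma_\omega\sqrt{2\log(2pNT/\delta)}.$$

With probability at least $1-\delta$, all inputs of the first $T$ episodes lie in $\mathcal Z$.

Below, $B_\theta$ is constant and $D$ is polylogarithmic. Combine Theorems 1 and 2, using $\rho(2\|w\|)\le\sum_i\rho(2w_i)$ and $\bar\rho=4\sqrt p\,\beta\rho(\Delta_1)$. With probability at least $1-3\delta$,

$$R_T\le\mathrm{polylog}\Big(\frac{NTB}{\delta\varepsilon}\Big)\Big[NT\big(\rho(\varepsilon)+\bar b\big)+\sum_{j=1}^LM_j(\Delta_j^{-\alpha}+N)\rho(\Delta_j)\Big].\tag{6}$$

### C.1 Squared Exponential Kernel

Rescale the arguments of the features so that the lengthscale is one. Then $k(z,z')=\sum_\gamma\varphi_\gamma(z)\varphi_\gamma(z')$ over multi-indices $\gamma$, where $\varphi_\gamma(z)=e^{-\|z\|^2/2}z^\gamma/\sqrt{\gamma!}$. Thus $f_i=\sum_\gamma\theta_\gamma\varphi_\gamma$ with $\|\theta\|\le B$. Furthermore,

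$$\sum_{|\gamma|\ge l_0}\varphi_\gamma(z)^2=e^{-\|z\|^2}\sum_{l\ge l_0}\frac{\|z\|^{2l}}{l!}\le2^{-l_0}e^{\|z\|^2}.$$

For some $l_0=O(R^2+\log(B/\varepsilon))$, the features with $|\gamma|<l_0$ therefore approximate $f_i$ within $\varepsilon/2$ on $\mathcal Z$.

Use these features and the single cell $\mathcal Z$ at every level, with $B_\theta=B$ and $D\le l_0^d$. All cells are good, so $\bar b=0$. With $\rho(x)=\Lambda x$ and $\varepsilon\asymp(NT)^{-1/\bar\alpha}$, inequality (6) gives the first bound of Theorem 3(a).

For an atom, $\alpha=0$. Take $\rho(x)=\min\{\Lambda x,N\}$ and $\varepsilon\asymp1/((1+\Lambda)NT)$. The bracket in (6) is then $O(LN^2)$, which gives the second bound. ∎

### C.2 Matérn Kernel

We use two standard facts.

1. The RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005, Corollary 10.13).
2. On a cube $Q$ of side $\ell$, some polynomial of degree less than $\nu+d/2$ approximates $f_i$ uniformly within $C\ell^\nu|f_i|_Q$. Here $|\cdot|_Q$ is the Sobolev–Slobodeckij seminorm of order $\nu+d/2$. This is the Bramble–Hilbert lemma for integer and fractional orders (Dupont and Scott, 1980), combined with the Sobolev embedding and scaling.

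The squared seminorm is an integral of a nonnegative function over $Q$ or $Q\times Q$. Hence $\sum_Q|f_i|_Q^2\le CB^2$ for disjoint cubes.

As features, use the monomials of degree less than $\nu+d/2$ in the rescaled coordinates of the cube, normalized to have joint norm at most one. A polynomial within $\Delta_j/2$ of $f_i$ on the cube is bounded there by $2B$. Its coefficient vector therefore has norm at most a constant $B_\theta$. For a grid of side $\ell$ at level $j$, it follows that

$$\#\{\text{bad cubes}\}\le C\ell^{2\nu}/\Delta_j^2.\tag{7}$$

In particular, there is a constant $c_0>0$ such that every cube of side at most $c_0\Delta_j^{1/\nu}$ is good.

**Lemma 4.** If $P$ has spread $\tau>0$, then for all $x$ and all Borel sets $F\subset\mathbb R^p$,

$$\Pr(x+\omega\in F)\le C/T+C|F|^\tau\log^p(eT).$$

*Proof.* The law $P$ has a density $\varrho$. If $\tau=1$, the density is bounded and the claim is immediate.

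Let $\tau<1$. The set $\{\varrho>\lambda\}$ has Lebesgue measure at most $P(\varrho>\lambda)/\lambda$. Definition 2 then gives $P(\varrho>\lambda)\le C\lambda^{-\tau/(1-\tau)}$.

For coordinate $i$ of the noise, set $Y_i=\varrho(\omega^{(i)})^{\tau/(1-\tau)}$. We have $\Pr(Y_i>y)\le C/y$ and $\mathbb E[Y_i;Y_i\le T]\le C\log(eT)$. The event that some $Y_i$ exceeds $T$ has probability at most $pC/T$. On its complement, Hölder's inequality bounds the probability of $x+\omega\in F$ by $|F|^\tau\prod_i\mathbb E[Y_i;Y_i\le T]^{1-\tau}$. ∎

*Proof of Theorem 3(b).* Take $\varepsilon\asymp T^{-1/\chi}$ and

$$\ell(\Delta)=c_0\max\Big\{\Delta^{1/\nu},\ \big[\Delta^2(\varepsilon/\Delta)^{1/\tau}\big]^{1/(2\nu+p)}\Big\}.$$

Omit the second entry when $\tau=0$. At level $j$, partition the slice $\{s_0\}\times\mathcal A$ with a grid of side $c_0\Delta_j^{1/\nu}$. Partition the rest of $\mathcal Z$ with a grid of side $\ell(\Delta_j)$. Each cell uses the features of its enclosing $d$-dimensional cube. All cells of the slice are good, and

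$$M_j=\tilde O\big(\Delta_j^{-q/\nu}+\ell(\Delta_j)^{-d}\big).$$

*Slack.* Let $F_{ij}$ be the projection onto the state space of the level-$j$ cells that are bad for $f_i$. It does not contain $s_0$. By Theorem 2(a), Assumption 3 holds with $b=6\beta\sum_{i,j}\Delta_j\mathbf 1_{F_{ij}}$.

If the first entry determines $\ell(\Delta_j)$, then $F_{ij}$ is empty. Otherwise (7) gives

$$|F_{ij}|\le C\ell(\Delta_j)^{2\nu+p}/\Delta_j^2\le C(\varepsilon/\Delta_j)^{1/\tau}.$$

Since $1/T=O(\varepsilon)$, Lemma 4 yields $\bar b=\tilde O(\Lambda\varepsilon)$.

*Widths.* The sum in (6) is at most $CN\Lambda\sum_jM_j\Delta_j^{1-\alpha}$. The slice contributes terms $\Delta_j^{1-\chi_1}\le C\varepsilon^{1-\chi}$.

For the other cells, consider $\Delta^{1-\alpha}\ell(\Delta)^{-d}$ on $[\varepsilon,B]$. Its logarithm is piecewise linear in $\log\Delta$, with at most one break. For $\tau>0$, it therefore suffices to check three points:

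- At $\Delta=\varepsilon$, the value is $O(\varepsilon^{1-\chi_2})$.
- At the break $\Delta=\varepsilon^{\nu/(\nu+\tau p)}$, it is $O(\Delta^{1-\alpha-d/\nu})=O(\varepsilon^{1-\chi_3})$.
- At $\Delta=B$, it is $O(1)$.

For $\tau=0$, the function is a constant multiple of $\Delta^{1-\chi_3}$. In all cases its maximum is $O(\varepsilon^{1-\chi})$. Hence (6) gives

$$R_T=\tilde O\big(\Lambda N(T\varepsilon+\varepsilon^{1-\chi})\big)=\tilde O(\Lambda NT^{1-1/\chi}).$$

The case $(\alpha,\tau)=(2,0)$ uses no property of $P$ beyond Assumption 1. This proves the last sentence of Theorem 3. ∎

## D Proofs of the Lower Bounds

We include the learner's random seed in the initial history and bound the regret averaged over a finite set of dynamics.

### D.1 Two Testing Lemmas

**Lemma 5.** Consider two laws of a finite sequence. Suppose that their conditional laws agree except on at most $l$ predictable rounds, where the squared Hellinger distance is at most $\bar h$. Then their total variation distance is at most $\sqrt{2l\bar h}$.

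*Proof.* Call one minus the squared Hellinger distance the affinity. By backward induction, the continuations of a history with at most $l'$ such rounds remaining have affinity at least $1-l'\bar h$. Total variation is at most the square root of twice the squared Hellinger distance. ∎

**Lemma 6 (Search).** Let $j_1,\dots,j_G$ be independent and uniform on $\{1,\dots,M\}$. In each of finitely many rounds, the history determines either no label or a label $(i,j)$ with $1\le i\le G$ and $0\le j\le M$. The outcome follows a fixed null kernel unless $j=j_i$. In that case it follows a fixed alternative kernel within squared Hellinger distance $\bar h$ of the null.

Let $0<\vartheta<1$ and $M\ge2/\vartheta^2$, and set

$$l=\lfloor\vartheta^2/(2\bar h)\rfloor,\qquad m=\lfloor\vartheta M(l+1)\rfloor.$$

Call a round *fresh* if it is among the first $m$ rounds with its value of $i$. Call it a *hit* if in addition $j=j_i$. The expected number of hits is at most $3\vartheta Gm$.

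*Proof.* Fix $i$ and all $j_{i'}$ with $i'\ne i$. Let $\mathbb P_j$ be the law with $j_i=j$. Let $\mathbb P_0$ be the law in which all rounds of group $i$ follow the null kernel. Let $X_j$ count the fresh rounds with label $(i,j)$.

The event $X_j>l$ is determined before the outcome of the $(l+1)$-st round with this label. Lemma 5, applied to the stopped history, gives $\mathbb P_j(X_j>l)\le\mathbb P_0(X_j>l)+\vartheta$. Since $\sum_jX_j\le m$,

$$\frac1M\sum_{j=1}^M\mathbb P_0(X_j>l)\le\frac m{M(l+1)}\le\vartheta.$$

Thus $\mathbb EX_{j_i}\le l+2\vartheta m$. Finally, $m\ge\vartheta M(l+1)/2\ge(l+1)/\vartheta$, so $l\le\vartheta m$. Sum over $i$. ∎

In what follows, $\mathbf e_1$ is the first unit vector, and

$$r_0(s)=\tfrac12+\tfrac12\tanh s^{(1)},\qquad\bar r(x)=\mathbb Er_0(x\mathbf e_1+\omega).$$

The function $r_0$ is $\frac12$-Lipschitz. There is a constant $c_r\in(0,\frac12]$ with $\bar r'\ge c_r$ on $[-1,1]$.

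### D.2 Squared Exponential Kernel

Take $r=r_0$. Let $\Pi$ consist of two distinct constant actions $a^+$ and $a^-$, and let

$$f^\pm=\pm\xi\big[k(\cdot,(0,a^+))-k(\cdot,(0,a^-))\big]\mathbf e_1.$$

For $\xi$ below a small constant, these dynamics have norm at most $B$ and are $\frac12$-Lipschitz. By induction, all value functions are then $1$-Lipschitz.

With the matching action, the first coordinate of the dynamics is $c\xi\,k((s,0),(0,0))$. With the other action, it is negative. Since $\|s_n\|\le1+\|\omega_{n-1}\|$, every episode with the wrong action costs at least $cN\xi$.

For constant $\xi$, the first episode gives average regret at least $cN$. This settles the case $\alpha\le1$.

For $\alpha>1$, also take $\xi=c(NT)^{-1/\alpha}$. By Lemma 5, the two laws of the full history are within total variation $1/2$. Averaged over the two signs, each episode uses the wrong action with probability at least $1/4$. The average regret is at least $cNT\xi$. The larger of the two bounds proves Theorem 4(a). ∎

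### D.3 Matérn Kernel

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported inside $(-\frac12,\frac12)^d$, and equal to one on a centred cube of side at least $\frac12$. A *bump* of height $\xi$ on a cube with centre $z_0$ and side $\ell\le1$ is the function $\xi\psi((z-z_0)/\ell)\mathbf e_1$.

A sum of $G$ bumps on disjoint cubes has $H^u$ norm at most $C\sqrt G\,\xi\ell^{d/2-u}$ for integers $u\ge0$. By interpolation, the same holds for real $u\ge0$. Hence its

$$\text{RKHS norm is at most }C\sqrt G\,\xi\ell^{-\nu},\qquad\text{Lipschitz constant is at most }C\xi/\ell.\tag{8}$$

We apply Lemma 6 three times. In each construction, $Gm$ is of the order of a negative power of $\ell$. We take the finest grid with $Gm\le T$, so that $Gm\asymp T$.

**Construction 1: the exponent $\chi_1$.** Take $r=r_0$, and divide $[0,1]^q$ into $M=\ell^{-q}$ cubes with centres $a^j$. Policy $j$ plays $a^j$ first and $0$ afterwards. Place one bump of height $\xi=c\ell^\nu$ at $(0,a^{j_1})$.

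The norm constraint holds by (8). Since $f(s,0)=0$, Assumption 2 holds with $\rho(x)=x$. Every wrong policy loses at least $c_r\xi$.

Apply Lemma 6 with episodes as rounds, $G=1$, $\vartheta=1/6$ and $\bar h=C\xi^\alpha$. Then $m\asymp\ell^{-q}\xi^{-\alpha}\asymp\xi^{-\chi_1}$. In expectation, at least half of the first $m$ episodes use a wrong policy. The regret is at least $cm\xi\asymp T^{1-1/\chi_1}$.

With a fixed grid, the first episode alone has constant average regret. This covers the case $\chi=1$.

**Construction 2: the exponent $\chi_2$.** If $P$ has an atom, then $\chi_2<\chi_3$ and this construction is not needed. So assume that $P$ has a density. Take $r=r_0$, and let $\Pi$ contain all Borel feedback policies.

Choose an integer $R$ with $\Pr(\|\omega\|_\infty>R-1)\le1/4$. By absolute continuity, choose $v\in(0,1)$ such that every set of volume at most $2v(2R)^p$ has noise probability at most $1/4$.

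Divide $[-R,R]^p$ into $G=(2R/\ell)^p$ cubes $S_i$, and divide $[0,1]^q$ into $M=\ell^{-q}$ cubes $A_j$. Put a bump of height $\xi=c\ell^{\nu+p/2}$ on every $S_i\times A_{j_i}$. The *plateau* of $S_i$ is the set of states at which this bump attains its full height for the central action. Choose $\psi$ so that the plateau fills at least a fraction $1-v$ of $S_i$.

For small $c$, (8) gives $\|f_1\|_k\le B$ and $L_f\le c_r/2$. The optimal values satisfy $V_n^*(s)=r_0(s)+\max_aW_{n+1}^*(f(s,a))$. By induction, they are $1$-Lipschitz and $V_n^*-r_0$ is $L_f$-Lipschitz. Thus Assumption 2 holds, and

$$W_n^*(\xi\mathbf e_1)-W_n^*(0)\ge c_r\xi/2.$$

The expected regret is the expected sum over all steps of the nonnegative gaps $\max_aW_{n+1}^*(f(s_n,a))-W_{n+1}^*(f(z_n))$. On the plateau of $S_i$, any action outside $A_{j_i}$ has a gap of at least $c_r\xi/2$.

Apply Lemma 6 with steps as rounds, $\vartheta=v/48$ and $\bar h=C\xi^\alpha$. A step in $S_i\times A_j$ has label $(i,j)$, and any other step with its state in $S_i$ has label $(i,0)$. Then $Gm\asymp\ell^{-d}\xi^{-\alpha}\asymp\xi^{-\chi_2}$.

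Consider the first $n_0=2\lfloor vGm/2\rfloor\le T$ steps. At any of them, at most $vG$ state cubes have already been visited $m$ times. These cubes, together with the parts of all cubes outside their plateaus, have volume at most $2v(2R)^p$. So each step that does not start an episode is fresh and on a plateau with conditional probability at least $1/2$.

Since $N\ge2$, at least $n_0/2$ of these steps do not start an episode. The expected number of fresh plateau steps is therefore at least $n_0/4\ge vGm/8$. The expected number of hits is at most $vGm/16$. The regret is at least $cGm\xi\asymp T^{1-1/\chi_2}$.

**Construction 3: the exponent $\chi_3$.** Assume $q\ge p$. Fix a smooth, compactly supported map $f^0$ that vanishes for $a\in[0,2]^q$ and satisfies

$$f^0(0,a)=c_*(a^{(1)}-3,\dots,a^{(p)}-3)\qquad\text{for }a\in[3,4]^q.$$

For a small constant $c_*\in(0,1]$, each coordinate of $f^0$ has norm at most $B/2$. Let $a^\circ=(2,\dots,2)$ and

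$$r(s,a)=r_0(s)\max\{0,1-\|a-a^\circ\|\}.$$

By Definition 2, some interval of length $\ell/2$ has mass at least $c\ell^\tau$. Let $x_*\in\mathbb R^p$ have all coordinates equal to its centre. Divide $(x_*+[0,c_*]^p)\times[0,c_*]^q$ into $M=(c_*/\ell)^d$ cubes $S_j\times A_j$. The class $\Pi$ has one policy for each $j$:

1. At step $0$, play an action in $[3,4]^q$ for which $f^0(0,a)+x_*$ is the centre of $S_j$.
2. At step $1$, play the centre of $A_j$ if $s_1\in S_j$, and play $0$ otherwise.
3. From step $2$ on, play $a^\circ$.

Let $f$ be $f^0$ plus one bump of height $\xi=c\ell^\nu$ on $S_{j_1}\times A_{j_1}$. The norm constraint holds by (8).

Only policy $j_1$ can meet the bump. It enters $S_{j_1}$ at step $1$ with probability at most $C\ell^{\tau p}$. It reaches the full height of the bump with probability at least $c\ell^{\tau p}$. Every other policy therefore loses at least $c\ell^{\nu+\tau p}$ per episode.

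We check Assumption 2. For $n\ge2$, $W_n^*(x)$ equals $\bar r(x^{(1)})$ plus a constant. At step $1$, the closed-loop map of the optimal policy is the section of the bump at the central action, because the bump vanishes outside $S_{j_1}$. As $\nu\ge1$, this map is $1$-Lipschitz for small $c$. Hence $W_1^*$ is $1$-Lipschitz too.

Apply Lemma 6 with episodes as rounds, $G=1$ and $\vartheta=1/6$. The bump changes only the law of $s_2$ given $s_1\in S_{j_1}$, so we may take $\bar h=C\ell^{\tau p}\xi^\alpha$. Then

$$m\asymp\ell^{-(d+\tau p+\alpha\nu)}\asymp T.$$

In expectation, at least half of the first $m$ episodes use a wrong policy. The regret is at least $cT\ell^{\nu+\tau p}\asymp T^{1-1/\chi_3}$.

The construction that attains the maximum in the definition of $\chi$ proves Theorem 4(b). ∎
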